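\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R^d)}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Strong Convergence of JKO Velocity Fields without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural JKO samplers learn the velocity fields of the geodesics between consecutive steps of the JKO scheme. The main theorem of Hertrich and Gruhlke states that these fields converge strongly to the velocity field of the Wasserstein gradient flow. We give a one-page proof under weaker assumptions. Two applications of the convexity inequality bound the norms of the fields, and expanding a square turns this bound into convergence. The argument needs no error estimate for the scheme, no variational interpolation, no weak compactness and no subsequences. We also give a short proof of their second theorem, by which an importance-based rejection step does not increase the Kullback-Leibler (KL) divergence.
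\end{abstract}

\section{Introduction}

We study the velocity fields which arise when the Wasserstein gradient flow $\gamma$ of a functional $\F$ is discretized by the Jordan-Kinderlehrer-Otto (JKO) scheme \citep{JKO1998}. More precisely, we join the steps of the scheme with step size $\tau$ by geodesics. This gives a curve $\gamma_\tau$ with a velocity field $v_\tau$, and neural JKO methods train a network to approximate $v_\tau$.

It is classical that $\gamma_\tau\to\gamma$ as $\tau\to0$. However, convergence of curves does not imply strong convergence of their velocities, as the translations of a fixed measure on $\R$ by $\tau\sin(t/\tau)$ show. \citet[Thm~3.3]{HG2025} state that $v_\tau$ nevertheless converges strongly to the velocity field $\hat v$ of $\gamma$.

\medskip\noindent
\textbf{Contributions}\quad
We give a short proof of this theorem. From the theory of Wasserstein spaces it uses only the two facts needed to formulate the result: the curves converge, and the tangent velocity field of a curve has minimal norm. With norms taken in $L_2$ over $\R^d\times[0,T]$, we first show that
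\begin{equation}\label{eq:chain}
\limsup_{\tau\to0}\|v_\tau\|_{\gamma_\tau}^2\;\le\;\F(\gamma(0))-\F(\gamma(T))\;\le\;\|\hat v\|_\gamma^2 .
\end{equation}
Both inequalities come from the definition of geodesic convexity. Then we expand $\|v_\tau-\nabla\varphi\|_{\gamma_\tau}^2$ for a test function $\varphi$. By the continuity equation, the mixed term depends only on the curve $\gamma_\tau$, so it converges. Hence every gradient which is close to $\hat v$ is eventually close to $v_\tau$, and no limit field has to be extracted or identified.

The proof does not need a finite initial slope, absolutely continuous measures or a global lower bound on $\F$, all of which are assumed in the original statement. In addition, we reduce the KL inequality for rejection steps \citep[Thm~4.2]{HG2025} to a pointwise comparison.

\medskip\noindent
\textbf{Outline}\quad
Section~\ref{sec:prelim} states the two facts that we use. Section~\ref{sec:jko} contains the convergence theorem and Section~\ref{sec:rejection} the result on rejection steps. We conclude in Section~\ref{sec:conclusions}. Standard definitions are collected in Appendix~\ref{app:background}, and the complete proofs are in Appendices~\ref{app:jko} and~\ref{app:rejection}.

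\medskip\noindent
\textbf{Related Work}\quad
The argument of \citet[App.~B.3]{HG2025} starts from weak subsequential limits of the piecewise constant velocity fields \citep[Thm~11.1.6]{AGS2005}. A separate lemma transfers these limits to $v_\tau$. The norms are then estimated by the first-order error bound for the scheme \citep[Thm~4.0.9]{AGS2005}, and the limit is identified along sub-subsequences. We use none of these steps. Moreover, the norm estimate drops a factor $1/\tau$, see Remark~\ref{rem:factor}.

The closest alternative we know can be assembled from \citet{AGS2005}. Their Theorem~2.3.3 gives $L_2$-convergence of the scalar speeds of minimizing movements. It rests on De Giorgi's variational interpolation, and applying it here requires that the slope is a lower semicontinuous strong upper gradient (their Corollary~2.4.10). To pass from speeds to vector fields, one then uses weak compactness and lower semicontinuity for fields over varying measures (their Theorem~5.4.4). Our proof needs neither the variational interpolation, nor the slope, nor this compactness theorem.

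The inequalities in \eqref{eq:chain} are not new in themselves. The one-step estimate behind the first can be found in \citet[Thm~3.1.6]{AGS2005}, and the second is one half of the energy identity, see also \citet{MS2020}. We prove both from the definitions. The Riesz representation in our last step is borrowed from the proof of \citet[Thm~8.3.1]{AGS2005}. Obtaining strong convergence from a sharp energy bound is a classical idea, which \citet{ST2022} apply to derivatives of the JKO densities for the Fokker-Planck equation. In Hilbert spaces, strong convergence of the discrete velocities was shown by \citet{V1982}. What we add is the observation that these elementary pieces already prove the whole theorem.

Concerning rejection steps, \citet{VPNC2024} study the same acceptance probability and bound all $f$-divergences for the law of the accepted samples. Our argument is a variant of the cut criterion for the convex order \citep{KN1963}.

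\section{Preliminaries}\label{sec:prelim}

We work in the space $\Ptwo$ of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Geodesics are minimizing and have constant speed. For a time-dependent vector field we write $v_t=v(\cdot,t)$.

\medskip\noindent
\textbf{Absolutely Continuous Curves}\quad
Let $I$ be an open interval and let $\gamma\colon I\to\Ptwo$ be narrowly continuous. A Borel map $v\colon\R^d\times I\to\R^d$ is a \emph{velocity field} of $\gamma$ if $t\mapsto\|v_t\|_{L_2(\gamma(t))}$ is locally integrable and the continuity equation holds, that is,
\begin{equation}\label{eq:CE}
\int_I\int_{\R^d}\big(\partial_t\varphi+\langle v,\nabla\varphi\rangle\big)\dd\gamma(t)\dd t=0
\qquad\text{for all }\varphi\in C_c^\infty(\R^d\times I).
\end{equation}
Here $\nabla$ is the gradient in space. A locally absolutely continuous curve has the speed $|\gamma'|(t)=\lim_{s\to t}W_2(\gamma(s),\gamma(t))/|s-t|$ for almost every $t$.

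\begin{theorem}[{\citealp[Thm~8.3.1, Prop.~8.4.5]{AGS2005}}]\label{thm:tangent}
If $v$ is a velocity field of $\gamma$, then $\gamma$ is locally absolutely continuous and $|\gamma'|(t)\le\|v_t\|_{L_2(\gamma(t))}$ for a.e.\ $t$. Conversely, a locally absolutely continuous curve has, up to null sets, exactly one velocity field for which equality holds for a.e.\ $t$. It is characterized by $v_t\in\mathrm T_{\gamma(t)}\Ptwo$ for a.e.\ $t$.
\end{theorem}

We call this field the \emph{tangent} velocity field.

\medskip\noindent
\textbf{Wasserstein Gradient Flows}\quad
Let $\F\colon\Ptwo\to(-\infty,\infty]$. A locally absolutely continuous curve $\gamma$ on $(0,\infty)$ is a \emph{Wasserstein gradient flow} of $\F$ if its tangent velocity field $\hat v$ satisfies $-\hat v_t\in\partial\F(\gamma(t))$ for a.e.\ $t$. The JKO scheme and its piecewise constant interpolation are
\begin{equation}\label{eq:JKO}
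\mu_\tau^0=\mu^0,\qquad
\mu_\tau^{k+1}=\argmin_{\mu\in\Ptwo}\Big\{\frac1{2\tau}W_2^2(\mu,\mu_\tau^k)+\F(\mu)\Big\},\qquad
\tilde\gamma_\tau(t)=\mu_\tau^{\lfloor t/\tau\rfloor}.
\end{equation}

\begin{theorem}[{\citealp[Thm~11.2.1]{AGS2005}}]\label{thm:curves}
Suppose that $\F$ is proper, $W_2$-lower semicontinuous, coercive and $\lambda$-convex along generalized geodesics, and that $\mu^0\in\overline{\dom\F}$. Then \eqref{eq:JKO} is well defined for small $\tau$, and $\F$ has a unique Wasserstein gradient flow $\gamma$ with $\gamma(0+)=\mu^0$. On $(0,\infty)$, the curve $\gamma$ is locally Lipschitz and $\tilde\gamma_\tau\to\gamma$ locally uniformly in $W_2$ as $\tau\to0$.
\end{theorem}

Both theorems are also part of the preliminaries of \citet{HG2025}. Neither statement involves the discrete velocity fields.

\section{Velocity Fields of the JKO Scheme}\label{sec:jko}

We now define the fields $v_\tau$ and state their convergence. We ask only for the hypotheses of Theorem~\ref{thm:curves} and a finite initial value.

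\begin{assumption}\label{ass:F}
The functional $\F\colon\Ptwo\to(-\infty,\infty]$ is $W_2$-lower semicontinuous, coercive and $\lambda$-convex along generalized geodesics for some $\lambda\in\R$, and $\F(\mu^0)<\infty$.
\end{assumption}

This follows from Assumption~3.1 of \citet{HG2025}. Indeed, narrow lower semicontinuity implies $W_2$-lower semicontinuity, and the slope $|\partial\F|(\mu^0)$ can only be finite if $\F(\mu^0)$ is.

\subsection{Piecewise Geodesic Interpolation}

Let $d_k=W_2(\mu_\tau^k,\mu_\tau^{k+1})$. On each interval $[k\tau,(k+1)\tau]$, let $\gamma_\tau$ be any geodesic from $\mu_\tau^k$ to $\mu_\tau^{k+1}$. Let $v_\tau$ be the tangent velocity field of the resulting curve. Then
\begin{equation}\label{eq:action}
\int_{k\tau}^{(k+1)\tau}\|v_\tau(\cdot,t)\|_{L_2(\gamma_\tau(t))}^2\dd t=\frac{d_k^2}{\tau}.
\end{equation}
\citet{HG2025} introduce $v_\tau$ through a dynamic form of \eqref{eq:JKO}. In Appendix~\ref{app:dynamic} we check that their fields are of the form just described.

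\subsection{Strong Convergence}

Fix $T>0$. For vector fields $f,g$ on $\R^d\times[0,T]$ we set
\[
\langle f,g\rangle_\gamma=\int_0^T\int_{\R^d}\langle f_t,g_t\rangle\dd\gamma(t)\dd t,
\qquad \|f\|_\gamma^2=\langle f,f\rangle_\gamma,
\]
and we denote the corresponding Hilbert space by $L_2(\gamma,\R^d\times[0,T])$. The same notation applies to $\gamma_\tau$. As in \citet[Def.~5.4.3]{AGS2005} and \citet{HG2025}, the fields $v_\tau$ \emph{converge strongly} to $\hat v$ if
\begin{equation}\label{eq:strong}
\limsup_{\tau\to0}\|v_\tau\|_{\gamma_\tau}\le\|\hat v\|_\gamma
\qquad\text{and}\qquad
\lim_{\tau\to0}\langle\phi,v_\tau\rangle_{\gamma_\tau}=\langle\phi,\hat v\rangle_\gamma
\end{equation}
for all smooth compactly supported $\phi\colon\R^d\times[0,T]\to\R^d$. The next theorem contains Theorem~3.3 of \citet{HG2025}. We prove it in Appendix~\ref{app:convergence}.

\begin{theorem}\label{thm:convergence}
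Under Assumption~\ref{ass:F}, let $\gamma$ be the Wasserstein gradient flow of $\F$ with $\gamma(0+)=\mu^0$, and let $\hat v$ be its tangent velocity field. Then, for every $T>0$, we have $\hat v\in L_2(\gamma,\R^d\times[0,T])$, and \eqref{eq:strong} holds for all bounded continuous $\phi$. In particular, $v_{\tau_l}$ converges strongly to $\hat v$ for every sequence $\tau_l\to0$.
\end{theorem}

\begin{remark}[Comparison with the Original Norm Estimate]\label{rem:factor}
Step~1 of the proof in \citet[App.~B.3]{HG2025} uses \eqref{eq:action} with $d_k^2$ in place of $d_k^2/\tau$, and omits the same factor for $\gamma$. Once the factor is restored, the error bound $W_2(\mu_\tau^k,\gamma(k\tau))\le C\tau$ and the triangle inequality give only
\[
\limsup_{\tau\to0}\|v_\tau\|_{\gamma_\tau}\le\|\hat v\|_\gamma+2C\sqrt T,
\]
because an error of order $\tau$ in the positions allows an error of order one in the speeds. Comparing values of $\F$ as in \eqref{eq:chain} avoids this loss and closes the gap.
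\end{remark}

\section{Importance-Based Rejection Steps}\label{sec:rejection}

The sampler of \citet{HG2025} alternates JKO steps with the following correction. Let $\mu$ and $\nu$ be probability measures with densities $p$ and $q>0$. Fix $c>0$ and set $\alpha=\min\{1,q/(cp)\}$, with $\alpha=1$ where $p=0$. Unknown normalizing constants are absorbed into $c$. Draw independent $X,X'\sim\mu$, and return $X$ with probability $\alpha(X)$ and $X'$ otherwise. We denote the law of the output by $\tilde\mu$.

The next theorem contains their Theorem~4.2. Its proof is in Appendix~\ref{app:rejection}.

\begin{theorem}\label{thm:rejection}
Let $a=\E[\alpha(X)]$.
\begin{enumerate}
\item[(i)] The measure $\tilde\mu$ has the density $\tilde p=p\,(\alpha+1-a)$.
\item[(ii)] For every convex $\Phi\colon[0,\infty)\to\R$ we have $\int\Phi(\tilde p/q)\dd\nu\le\int\Phi(p/q)\dd\nu$. In particular, $\Phi(u)=u\log u$ gives $\mathrm{KL}(\tilde\mu,\nu)\le\mathrm{KL}(\mu,\nu)$.
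\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

\noindent
\textbf{Methodology}\quad
Once the JKO curves converge, the continuity equation determines the limits of $v_\tau$ against gradients. Convexity shows that $v_\tau$ is asymptotically no larger in norm than $\hat v$. Since $\hat v$ is a limit of gradients, these two facts give strong convergence.

\medskip\noindent
\textbf{Limitations}\quad
Like the original statement, Theorem~\ref{thm:convergence} concerns exact JKO steps and gives no rate. It does not account for the error made by training a network.

\begin{thebibliography}{9}

\bibitem[Ambrosio et~al.(2005)]{AGS2005}
Ambrosio, L., Gigli, N., and Savar\'e, G.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2005.

\bibitem[Benamou \& Brenier(2000)]{BB2000}
Benamou, J.-D. and Brenier, Y.
A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem.
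\emph{Numerische Mathematik}, 84:375--393, 2000.

\bibitem[Hertrich \& Gruhlke(2025)]{HG2025}
Hertrich, J. and Gruhlke, R.
Importance corrected neural JKO sampling.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2407.20444.

\bibitem[Jordan et~al.(1998)]{JKO1998}
Jordan, R., Kinderlehrer, D., and Otto, F.
The variational formulation of the Fokker-Planck equation.
\emph{SIAM Journal on Mathematical Analysis}, 29:1--17, 1998.

\bibitem[Karlin \& Novikoff(1963)]{KN1963}
Karlin, S. and Novikoff, A.
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13:1251--1279, 1963.

\bibitem[Muratori \& Savar\'e(2020)]{MS2020}
Muratori, M. and Savar\'e, G.
Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties.
\emph{Journal of Functional Analysis}, 278, 2020. arXiv:1810.03939.

\bibitem[Santambrogio \& Toshpulatov(2022)]{ST2022}
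Santambrogio, F. and Toshpulatov, G.
Strong $L^2H^2$ convergence of the JKO scheme for the Fokker-Planck equation.
arXiv:2206.13301, 2022.

\bibitem[Verine et~al.(2024)]{VPNC2024}
Verine, A., Pydi, M.~S., Negrevergne, B., and Chevaleyre, Y.
Optimal budgeted rejection sampling for generative models.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2024. arXiv:2311.00460.

\bibitem[V\'eron(1982)]{V1982}
V\'eron, L.
Some remarks on the convergence of approximate solutions of nonlinear evolution equations in Hilbert spaces.
\emph{Mathematics of Computation}, 39:325--337, 1982.

\end{thebibliography}

\appendix

\section{Background on Wasserstein Spaces}\label{app:background}

The following notions are those of \citet{AGS2005}. The tangent space $\mathrm T_\mu\Ptwo$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L_2(\mu)$. By their Theorem~8.5.1, it agrees with the regular tangent space used by \citet{HG2025}. It enters our proof only through Theorem~\ref{thm:tangent}.

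We write $\dom\F=\{\F<\infty\}$. The functional $\F$ is coercive if it is bounded below on $\{\mu:\int\|x\|^2\dd\mu\le R\}$ for some $R>0$. For $\mu\in\dom\F$, a field $\xi\in L_2(\mu)$ belongs to the subdifferential $\partial\F(\mu)$ if
\[
\F(\nu)-\F(\mu)\ge\inf_\pi\int\langle\xi(x),y-x\rangle\dd\pi(x,y)+o(W_2(\mu,\nu))\qquad\text{as }\nu\to\mu,
\]
where $\pi$ ranges over the optimal plans from $\mu$ to $\nu$. By the Cauchy-Schwarz inequality, this implies
\begin{equation}\label{eq:subdiff}
\F(\nu)-\F(\mu)\ge-\|\xi\|_{L_2(\mu)}W_2(\mu,\nu)+o(W_2(\mu,\nu)).
\end{equation}

Finally, $\F$ is $\lambda$-convex along generalized geodesics if the following holds for all $\rho,\mu,\nu\in\dom\F$. There are random variables $Z\sim\rho$, $X\sim\mu$ and $Y\sim\nu$ such that $(Z,X)$ and $(Z,Y)$ are optimal couplings and the laws $\sigma_r$ of $(1-r)X+rY$ satisfy
\[
\F(\sigma_r)\le(1-r)\F(\mu)+r\F(\nu)-\frac\lambda2r(1-r)\,\E\|X-Y\|^2,\qquad r\in[0,1].
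\]
Decreasing $\lambda$ preserves this property, so we assume $\lambda\le0$ from now on. We choose $\rho=\mu$ and rearrange. Thus any $\mu,\nu\in\dom\F$ are joined by a geodesic with $\sigma_0=\mu$, $\sigma_1=\nu$ and
\begin{equation}\label{eq:convex}
\F(\nu)-\F(\mu)\ge\frac{\F(\sigma_r)-\F(\mu)}{r}+\frac\lambda2W_2^2(\mu,\nu),\qquad r\in(0,1].
\end{equation}

\section{Proofs from Section~\ref{sec:jko}}\label{app:jko}

\subsection{The Dynamic Formulation}\label{app:dynamic}

This subsection only matches our definition of $v_\tau$ with that of \citet{HG2025}, as their Corollary~3.2 does. They concatenate minimizers of
\[
\tfrac12A(v)+\F(\sigma(\tau)),\qquad A(v)=\int_0^\tau\|v_t\|_{L_2(\sigma(t))}^2\dd t,\qquad \sigma(t)=z(\cdot,t)_\#\mu_\tau^k,
\]
where $\dot z(x,t)=v(z(x,t),t)$ and $z(x,0)=x$. If $A(v)<\infty$, then $v$ is a velocity field of $\sigma$ by the chain rule, and $W_2(\sigma(s),\sigma(t))\le\int_s^t\|v_r\|_{L_2(\sigma(r))}\dd r$ for $s\le t$. Hence $A(v)\ge W_2^2(\mu_\tau^k,\sigma(\tau))/\tau$ by Cauchy-Schwarz.

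They assume that $\mu^0$ and all measures of finite slope are absolutely continuous, and this includes the JKO steps \citep[Lem.~3.1.3]{AGS2005}. Between absolutely continuous measures the lower bound on $A$ is attained \citep{BB2000}. Therefore, every minimizer has $\sigma(\tau)=\mu_\tau^{k+1}$ and $A(v)=d_k^2/\tau$. Equality in Cauchy-Schwarz forces $\|v_t\|_{L_2(\sigma(t))}=d_k/\tau$ for a.e.\ $t$. So $\sigma$ is a geodesic and $v$ is its tangent velocity field.

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

Let $t>0$. By Theorem~\ref{thm:curves}, both $\tilde\gamma_\tau(t)$ and $\tilde\gamma_\tau(t+\tau)$ tend to $\gamma(t)$ as $\tau\to0$. So does $\gamma_\tau(t)$, which lies on a geodesic between them. Dominated convergence gives
\begin{equation}\label{eq:narrow}
\int_0^T\!\!\int_{\R^d} f\dd\gamma_\tau(t)\dd t\to\int_0^T\!\!\int_{\R^d} f\dd\gamma(t)\dd t
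\qquad\text{for all }f\in C_b(\R^d\times[0,T]).
\end{equation}
We set $M=\limsup_{\tau\to0}\|v_\tau\|_{\gamma_\tau}$.

\medskip\noindent
\textbf{Step 1: Bounding $M$ from above.}
The values $\F(\mu_\tau^k)$ are nonincreasing in $k$, hence finite. Apply \eqref{eq:convex} with $\mu=\mu_\tau^{k+1}$ and $\nu=\mu_\tau^k$. Since $W_2(\sigma_r,\mu_\tau^k)=(1-r)d_k$, the minimality of $\mu_\tau^{k+1}$ in \eqref{eq:JKO} gives
\[
\F(\sigma_r)-\F(\mu_\tau^{k+1})\ge\frac{1-(1-r)^2}{2\tau}\,d_k^2=r\Big(1-\frac r2\Big)\frac{d_k^2}{\tau}.
\]
Letting $r\to0$ in \eqref{eq:convex}, we obtain $\F(\mu_\tau^k)-\F(\mu_\tau^{k+1})\ge(1+\frac{\lambda\tau}2)\,d_k^2/\tau$. We sum over $k=0,\dots,\lfloor T/\tau\rfloor$ and use \eqref{eq:action}. For small $\tau$, this yields
\[
\Big(1+\frac{\lambda\tau}2\Big)\|v_\tau\|_{\gamma_\tau}^2\le\F(\mu^0)-\F(\tilde\gamma_\tau(T+\tau)).
\]
By lower semicontinuity, $M^2\le\F(\mu^0)-\F(\gamma(T))<\infty$.

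\medskip\noindent
\textbf{Step 2: Bounding $\|\hat v\|_\gamma$ from below.}
Let $e(t)=\F(\gamma(t))$. For a.e.\ $t$ we have $e(t)<\infty$, $-\hat v_t\in\partial\F(\gamma(t))$ and $\|\hat v_t\|_{L_2(\gamma(t))}=|\gamma'|(t)$. For such $t$, apply \eqref{eq:convex} with $\mu=\gamma(t)$ and $\nu=\gamma(s)$, bound the difference quotient by \eqref{eq:subdiff}, and let $r\to0$. This gives
\begin{equation}\label{eq:e}
e(t)\le e(s)+|\gamma'|(t)\,W_2(\gamma(t),\gamma(s))-\frac\lambda2W_2^2(\gamma(t),\gamma(s))\qquad\text{for all }s>0,
\end{equation}
the case $e(s)=\infty$ being trivial.

Let $0<\varepsilon<T$. On $[\varepsilon,T]$ the curve $\gamma$ is Lipschitz, so there is a constant $L$ with $e(t)\le e(s)+L|t-s|$ for a.e.\ $t$ and all $s$ in this interval. By lower semicontinuity this extends to all $t$. Thus $e$ is finite and Lipschitz on $[\varepsilon,T]$. Letting $s\downarrow t$ in \eqref{eq:e} shows that $-e'(t)\le|\gamma'|(t)^2$ for a.e.\ $t$, so $e(\varepsilon)-e(T)\le\|\hat v\|_\gamma^2$. Since $\F(\mu^0)\le\liminf_{\varepsilon\to0}e(\varepsilon)$, Step~1 gives
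\[
M^2\le\F(\mu^0)-\F(\gamma(T))\le\|\hat v\|_\gamma^2 .
\]
This is the first condition in \eqref{eq:strong}.

\medskip\noindent
\textbf{Step 3: Strong convergence.}
Let $G=\{\nabla\varphi:\varphi\in C_c^\infty(\R^d\times(0,T))\}$. For $\xi=\nabla\varphi\in G$, the continuity equation \eqref{eq:CE} and \eqref{eq:narrow} imply
\begin{equation}\label{eq:gradients}
\langle v_\tau,\xi\rangle_{\gamma_\tau}=-\int_0^T\!\!\int_{\R^d}\partial_t\varphi\dd\gamma_\tau(t)\dd t
\;\longrightarrow\;-\int_0^T\!\!\int_{\R^d}\partial_t\varphi\dd\gamma(t)\dd t=\langle\hat v,\xi\rangle_\gamma .
\end{equation}
We claim that $\hat v$ lies in the closure $\overline G$ of $G$ in $L_2(\gamma,\R^d\times[0,T])$. By \eqref{eq:narrow} and \eqref{eq:gradients}, we have $|\langle\hat v,\xi\rangle_\gamma|\le M\|\xi\|_\gamma$ on $G$. The Riesz theorem therefore provides $w\in\overline G$ with $\langle w,\xi\rangle_\gamma=\langle\hat v,\xi\rangle_\gamma$ for all $\xi\in G$. So $w$ is a velocity field of $\gamma$ on $(0,T)$, and Theorem~\ref{thm:tangent} gives $\|\hat v\|_\gamma\le\|w\|_\gamma<\infty$. As $w$ is then the orthogonal projection of $\hat v$ onto $\overline G$, it follows that $\hat v=w$.

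Now let $\xi\in G$ and expand the square. By \eqref{eq:narrow}, \eqref{eq:gradients} and $M\le\|\hat v\|_\gamma$,
\[
\limsup_{\tau\to0}\|v_\tau-\xi\|_{\gamma_\tau}^2=M^2-2\langle\hat v,\xi\rangle_\gamma+\|\xi\|_\gamma^2\le\|\hat v-\xi\|_\gamma^2 .
\]
For bounded continuous $\phi$, \eqref{eq:narrow} gives $\langle\phi,\xi\rangle_{\gamma_\tau}\to\langle\phi,\xi\rangle_\gamma$ and $\|\phi\|_{\gamma_\tau}\to\|\phi\|_\gamma$. Hence
\[
\limsup_{\tau\to0}\big|\langle\phi,v_\tau\rangle_{\gamma_\tau}-\langle\phi,\hat v\rangle_\gamma\big|
=\limsup_{\tau\to0}\big|\langle\phi,v_\tau-\xi\rangle_{\gamma_\tau}-\langle\phi,\hat v-\xi\rangle_\gamma\big|
\le2\|\phi\|_\gamma\|\hat v-\xi\|_\gamma .
\]
Since $\hat v\in\overline G$, the right side can be made arbitrarily small. This is the second condition in \eqref{eq:strong}.\hfill$\Box$

\section{Proofs from Section~\ref{sec:rejection}}\label{app:rejection}

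\subsection{Proof of Theorem~\ref{thm:rejection}}

(i) As in \citet{HG2025}, we distinguish whether $X$ is accepted. Rejection has probability $1-a$ and is independent of $X'$. Thus $\tilde\mu(B)=\int_B\alpha p\dd x+(1-a)\int_Bp\dd x$ for every Borel set $B$.

\medskip\noindent
(ii) Note that $a\in(0,1]$ and set $u_*=1/(ca)$. By (i), we have $\tilde p/q=\psi(p/q)$, where
\[
\psi(u)=\min\{u,1/c\}+(1-a)u=u+\min\{(1-a)u,\;a(u_*-u)\},\qquad u\ge0.
\]
The first expression shows that $\psi$ is nondecreasing. The second shows that $\psi(u)\ge u$ for $u\le u_*$ and $\psi(u)\le u$ for $u\ge u_*$. Hence $\psi(u_*)=u_*$, and $\psi(u)$ always lies between $u$ and $u_*$.

Both $p/q$ and $\tilde p/q$ have $\nu$-integral one, so adding an affine function to $\Phi$ does not change the claim. After subtracting a supporting line at $u_*$, we may assume that $\Phi\ge0=\Phi(u_*)$. Then convexity gives $\Phi(\psi(u))\le\Phi(u)$ for all $u\ge0$. It remains to insert $u=p/q$ and integrate with respect to $\nu$.\hfill$\Box$

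\end{document}
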